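\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\hv}{hv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Proximal Rounding within a Constant Factor of the Worst-Case Relaxation Gap for Minimum-Weight Problems Arising from FLASH Radiotherapy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FLASH radiotherapy obtains its high dose rates by requiring each of $n$ spot weights to be zero or at least a threshold $\alpha$. This makes treatment planning nonconvex, and the splitting methods used for it guarantee only stationarity. In this paper, we determine for every matrix, up to a universal constant, how much this requirement can cost, and we give an algorithm that pays no more. For a positive semidefinite matrix $M$, let $\Lambda(M)$ be the largest trace of a nonnegative diagonal matrix dominated by a principal submatrix of $M$. Among convex objectives with curvature at most $M$, the largest gap between the minimum-weight problem and its convex relaxation is of order $\alpha^2\Lambda(M)$. A proximal rounding algorithm turns a solution of the relaxation into a plan within $O(\alpha^2\Lambda(M))$ of the global minimum, using $O(n^3\log n)$ arithmetic operations. No condition is imposed on $M$ or $\alpha$. Rounding to multiples of $\alpha$ cannot achieve this bound, since it can lose a factor of order $\log n$. The results apply to FLASH planning when the dose and dose rate constraints are imposed by a quadratic penalty.
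\end{abstract}

\noindent\textbf{Keywords.} Nonconvex optimization $\cdot$ semi-continuous variables $\cdot$ relaxation gap $\cdot$ hereditary discrepancy $\cdot$ FLASH radiotherapy

\smallskip
\noindent\textbf{AMS subject classifications.} 90C11 $\cdot$ 90C26 $\cdot$ 90C90 $\cdot$ 11K38

\section{Introduction}

\subsection{Background}
A scanned proton treatment is a weighted sum of narrow beams, called spots. The machine cannot deliver a nonzero weight below a threshold $\alpha$, and the attainable dose rate grows with this threshold. FLASH radiotherapy needs a very high dose rate and hence a large $\alpha$ \cite{Gao}. The resulting planning problem is
\begin{equation}\label{flash}
\min_{x\in C}\ \tfrac12\|Ax-b\|^2\quad\text{s.t.}\quad Qx\ge u,\qquad C=\big(\{0\}\cup[\alpha,\infty)\big)^n .
\end{equation}
Here $A$ maps spot weights to doses, $b$ is the prescription, and $Qx\ge u$ collects the dose and dose rate constraints. We call the points of $C$ deliverable.

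Bian, Liu, Zhang, Gao and Cai \cite{BLZGC} replace the linear constraints by a smooth penalty and apply a stochastic three-operator splitting method. Their analysis concerns stationary points, and for this problem stationarity says little about the quality of the plan. For example, omit the linear constraints, fix a step size $\gamma$, and take
\[
A=\Diag(1,\varepsilon),\qquad b=\big(0,\ \alpha/(4\gamma\varepsilon)\big),\qquad 4\gamma\varepsilon^2\le1 .
\]
The exact gradient step from the origin leads to $(0,\alpha/4)$, whose projection onto $C$ is the origin. So the origin is a fixed point of the splitting. Its objective value is $\alpha^2/(32\gamma^2\varepsilon^2)$, which is unbounded as $\varepsilon\to0$, while the minimum is zero.

Two global questions therefore remain. For a given dose matrix, how much can the requirement $x\in C$ cost? Can a plan that pays no more than this be computed efficiently? We answer both up to a universal constant.

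\subsection{Model and Algorithm}
We consider the general problem
\begin{equation}\label{model}
\min_{x\in C} f(x),
\end{equation}
where $f$ is convex and its curvature is bounded by a positive semidefinite matrix $M$. For the penalized form of \eqref{flash}, one has $M=A^\top A+\lambda Q^\top Q$. The same constraint occurs as a buy-in threshold in portfolio selection and as a minimum output in power generation.

The convex hull of $C$ is $\R^n_+$. Minimizing $f$ over $\R^n_+$ is a convex problem, to which three-operator splitting \cite{DY} applies. The remaining task is to round its solution $x$. Put
\[
I=\{i:0<x_i<\alpha\},\qquad g=\max_{i\in I}M_{ii}.
\]
If $I$ is empty, there is nothing to do. If $g=0$, the submatrix $M_I$ vanishes, and the coordinates in $I$ can be rounded separately to $0$ or $\alpha$ with no quadratic error. We assume $g>0$ from now on.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
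\textbf{Algorithm 1. Proximal rounding.}

\smallskip
\textbf{Step 0.} Set $y=x$, $S=I$, $T=\emptyset$ and $\rho=\rho_0:=g/(4n)$.

\smallskip
\textbf{Step 1.} Put $\omega_i=\rho$ for $i\in S$ and $\omega_j=w_j$ for $j\in T$. Let $R=(M_{S\cup T}+\Diag\omega)^{-1}$.

\smallskip
\textbf{Step 2.} If $\rho R_{ii}<\frac12$ for all $i\in S$, double $\rho$ and go to Step 1. Otherwise choose $i\in S$ with $\rho R_{ii}\ge\frac12$, and let $v=Re_i/R_{ii}$, extended by zero outside $S\cup T$.

\smallskip
\textbf{Step 3.} Let $[-s_-,s_+]$ be the set of $s$ for which $y+sv$ lies in $[0,2\alpha]$ on $S$ and in $[\alpha,3\alpha]$ on $T$. Replace $y$ by $y+s_+v$ with probability $s_-/(s_-+s_+)$, and by $y-s_-v$ otherwise.

\smallskip
\textbf{Step 4.} Remove from $T$ every $j$ with $y_j\in\{\alpha,3\alpha\}$. Remove from $S$ every $j$ with $y_j=0$. Transfer from $S$ to $T$ every $j$ with $y_j=2\alpha$, and set $w_j=4\rho$ for these $j$.

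\smallskip
\textbf{Step 5.} If $S\ne\emptyset$, go to Step 1. Otherwise return $z=y$.
\end{minipage}}
\end{center}

The vector $\rho Re_i$ is the proximal map of the quadratic form of $M_{S\cup T}$, in the metric $\Diag\omega$, evaluated at $e_i$. Thus Step 2 perturbs one undecided spot and applies a proximal step. If at least half of the perturbation survives, the algorithm moves. If this fails for every undecided spot, the step size $1/\rho$ is halved.

The essential feature is the set $T$. A spot that is switched on is placed at $2\alpha$, inside the feasible interval, and it goes on absorbing later rounding errors. Its stiffness $w_j$ records the level at which it was switched on. The weights $w_j$ bound the error from above. They also show that an error of this size is unavoidable for the matrix $M$ in the worst case.

\subsection{Related work}
Minimum-weight planning has been treated by the alternating direction method of multipliers \cite{Gao}, stochastic coordinate descent \cite{Cai}, matching pursuit \cite{Zhu} and stochastic splitting \cite{BLZGC}. We are not aware of a bound on the distance from the global minimum for these methods. Engelbeen, Fiorini and Kiesel \cite{EFK} use randomized rounding for a related integer problem in radiotherapy.

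For general separable nonconvex problems, the Shapley--Folkman lemma bounds the relaxation gap in terms of the number of coupling constraints \cite{AE}. Independent randomized rounding to $\{0,\alpha\}$ has squared error $\sum_{i\in I}x_i(\alpha-x_i)M_{ii}$. Neither bound is tight for every matrix. Diagonal matrices dominated by $M$ are used to strengthen relaxations with semi-continuous variables \cite{FG}. Our parameter is the largest trace of such a matrix, maximized over principal submatrices.

The closest results are in discrepancy theory, where rounding is compared with the worst case over all subsets of the columns \cite{LSV}. Bansal's random walk \cite{Bansal} rounds to binary vectors with a variance in each row of $O(\log n)$ times the squared hereditary vector discrepancy. Larsen \cite{Larsen} obtains a squared Euclidean error of $O(\log n)$ times the squared hereditary Euclidean discrepancy. General norms are treated in \cite{DNTT}, also with logarithmic losses. The recent solution of the Koml\'os problem \cite{GFL} gives a dimension-free bound in terms of the largest column norm, which is a different benchmark.

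Our moves are modelled on the Gram--Schmidt walk \cite{BDGL} and its ridge-regularized form \cite{HSSZ}. Those walks freeze a coordinate when it reaches an endpoint. The flexible set $T$, the increasing level $\rho$ and the lower bound extracted from them are the new ingredients. We also use a weighted form of the restricted invertibility theorem of Bourgain and Tzafriri \cite{BT}. With worse constants, this form follows from the paving theorem of Marcus, Spielman and Srivastava \cite{MSS}. We give a short direct proof using a measure weighted by squared determinants. Determinant weights also appear in the work of Akbas and Sra \cite{AS}.

\subsection{Contributions}
Let $\Lambda(M)$ be as in the abstract and in Definition \ref{def:lambda}. Our results are the following.
\begin{itemize}
\item[1.] For every $M\succeq0$, the largest relaxation gap of \eqref{model}, over convex objectives with curvature at most $M$, is of order $\alpha^2\Lambda(M)$. Algorithm 1 attains this order (Theorems \ref{thm:round} and \ref{thm:gap}). To our knowledge, this is the first bound for the problem that is tight up to a constant for every matrix.

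\item[2.] The mean squared error can be controlled in all rows of a matrix at once. The best bound in the worst case is of the order of $\alpha^2$ times the squared hereditary vector discrepancy, and it is attained in polynomial time (Theorem \ref{thm:rows}).

\item[3.] No method that rounds to multiples of $\alpha$ has the guarantee in item 1. Unless $\mathrm P=\mathrm{NP}$, its constant cannot be made arbitrarily small in polynomial time, even when the error is measured from the true nonconvex minimum (Propositions \ref{prop:tree} and \ref{prop:hard}).

\item[4.] For the penalized FLASH problem, we obtain a global error bound for every instance. It is tight in the worst case over $b$ and $u$ whenever $A$ has full column rank. If the beams depend on their positions in a Lipschitz way, the bound is independent of the number of candidate spots (Theorem \ref{thm:flash} and Proposition \ref{prop:beams}).
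\end{itemize}

\noindent\textbf{Notations and paper organization.} We write $\|v\|_M^2=v^\top Mv$ and $[n]=\{1,\dots,n\}$. The principal submatrix of $M$ indexed by $J$ is $M_J$, and $\one_J$ is the indicator vector of $J$. Running times count exact arithmetic operations and random choices. Throughout,
\[
c_0=5\cdot10^4 ,
\]
a value that we have not tried to optimize. Section \ref{sec:prelim} contains definitions, Section \ref{sec:main} states the main results, and Section \ref{sec:flash} applies them to FLASH planning. Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{app}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Hereditary diagonal trace}
\begin{definition}\label{def:lambda}
Let $M\succeq0$ be an $n\times n$ matrix. A pair $(J,d)$, with $J\subset[n]$ and $d\in\R^J_+$, is \emph{admissible} if $M_J\succeq\Diag d$. For an integer $k\ge0$, put
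\[
\Lambda_k(M)=\max\Big\{\sum_{i\in J}d_i:\ (J,d)\text{ admissible},\ |J|\le k\Big\},\qquad \Lambda(M)=\Lambda_n(M).
\]
\end{definition}

Clearly $\Lambda_1(M)=\max_iM_{ii}$ and $\Lambda(M)\le\tr M$. Admissibility passes to subsets of $J$. Hence, for $k\ge1$ and any partition $J_1,J_2,\dots$ of $[n]$,
\begin{equation}\label{subadd}
\Lambda_m(M)\le\lceil m/k\rceil\,\Lambda_k(M),\qquad \Lambda(M)\le\sum_\ell\Lambda(M_{J_\ell}).
\end{equation}
If $M$ is the Gram matrix of vectors $a_i$ and $(J,d)$ is admissible, then testing with $e_i-e_j$ gives
\begin{equation}\label{pair}
d_i\le\|a_i-a_j\|^2\qquad\text{for distinct }i,j\in J .
\end{equation}

\begin{remark}
Let $\lambda_k(M)$ be the $k$-th largest eigenvalue of $M$, and let $\sigma_k=\max_{|J|=k}\lambda_{\min}(M_J)$. The $k$-th largest entry of an admissible $d$ is at most $\sigma_k$. Together with eigenvalue interlacing, this gives
\[
\max_k k\sigma_k\le\Lambda(M)\le\sum_k\sigma_k\le\sum_k\min\{\lambda_k(M),\Lambda_1(M)\}.
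\]
The last expression is easy to compute. Algorithm 1 does not need the value of $\Lambda(M)$.
\end{remark}

\subsection{Vector discrepancy}
Let $\mathcal Y_J$ be the set of positive semidefinite matrices indexed by $J$ with unit diagonal.

\begin{definition}
Let $Z$ be an $m\times n$ matrix, and let $Z_{r,J}$ be its $r$-th row restricted to $J$. The \emph{hereditary vector discrepancy} $\hv(Z)$ is defined by
\[
\hv(Z)^2=\max_{\emptyset\ne J\subset[n]}\ \min_{Y\in\mathcal Y_J}\ \max_{r\le m}\ Z_{r,J}\,Y\,Z_{r,J}^\top .
\]
\end{definition}

\begin{lemma}\label{lem:dual}
We have $\hv(Z)^2=\max_p\Lambda(Z^\top\Diag(p)Z)$, where $p$ ranges over probability vectors in $\R^m$.
\end{lemma}

\subsection{Weighted restricted invertibility}
The next lemma selects a well-invertible submatrix that contains each index with a fixed probability. It therefore retains a fixed share of any system of weights, however unequal they are.

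\begin{lemma}\label{lem:ri}
Let $0<\tau\le2/9$. Suppose that $0\preceq K\preceq\mathrm{Id}$ and $K_{jj}\ge\tau$ for all $j$. Then there is a random set $V$ of indices such that
\[
K_V\succeq\frac\tau4\,\mathrm{Id}\quad\text{always},\qquad \Pb(j\in V)\ge\frac{\tau^2}{8+\tau^2}\quad\text{for every }j .
\]
\end{lemma}

\section{Error analysis}\label{sec:main}

\subsection{Error bounds for proximal rounding}
\begin{theorem}\label{thm:round}
Let $M\succeq0$, $\alpha>0$ and let $k\ge1$ be an integer.
\begin{itemize}
\item[(a)] Let $x\in\R^n_+$ satisfy $\sum_{i\in I}x_i\le k\alpha$. Algorithm 1 uses $O(n^3\log(2n))$ operations. Its output has $z_i=x_i$ for $i\notin I$ and $z_i\in\{0\}\cup[\alpha,3\alpha]$ for $i\in I$. Moreover,
\[
\E z=x,\qquad \E\|z-x\|_M^2\le c_0\,\alpha^2\Lambda_k(M_I).
\]
\item[(b)] Given any $x\in\R^n_+$ and $c\in\R^n$, the choices in Step 3 can be made deterministically, in the same running time, so that
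\[
\|z-x\|_M^2+2\langle c,z-x\rangle\le c_0\,\alpha^2\Lambda(M_I).
\]
\item[(c)] There is $x\in\R^n_+$ with $\sum_ix_i\le k\alpha$ such that every $z\in C$ with $\supp z\subset\supp x$ satisfies
\[
\|z-x\|_M^2\ge\tfrac14\,\alpha^2\Lambda_k(M).
\]
\end{itemize}
\end{theorem}

Thus, among roundings that introduce no new spots, Algorithm 1 is worst-case optimal up to a constant for every matrix and every bound on the total weight.

\begin{remark}
If $x$ obeys a maximum weight of at least $3\alpha$, then so does $z$. Thresholds that depend on the spot reduce to a common threshold by rescaling the coordinates.
\end{remark}

\begin{remark}
Take $\alpha=1$, $x=\frac12\one$ and $y=2(z-x)$. Then every $M\succeq0$ has a vector $y\in(\{-1\}\cup[1,5])^n$ with $y^\top My\le4c_0\Lambda(M)$. In the language of discrepancy, widening one of the two colours to an interval removes the logarithm from the hereditary Euclidean bound.
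\end{remark}

\subsection{Global error bounds}
\begin{assumption}\label{ass}
The function $f:\R^n\to\R$ is convex, differentiable and bounded below on $\R^n_+$, and
\[
f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12\|z-x\|_M^2\qquad\text{for all }x,z\in\R^n .
\]
\end{assumption}

\begin{theorem}\label{thm:gap}
Let $M\succeq0$ and $\alpha>0$. If $f$ satisfies Assumption \ref{ass} and $x\in\R^n_+$ satisfies $f(x)\le\inf_{\R^n_+}f+\varepsilon$, then the deterministic form of Algorithm 1 with $c=\nabla f(x)$ returns $z\in C$ with
\[
f(z)\le\inf_{\R^n_+}f+\varepsilon+\frac{c_0}2\,\alpha^2\Lambda(M)\le\inf_Cf+\varepsilon+\frac{c_0}2\,\alpha^2\Lambda(M).
\]
Furthermore, with the supremum taken over all $f$ that satisfy Assumption \ref{ass},
\[
\frac18\,\alpha^2\Lambda(M)\ \le\ \sup_f\Big(\inf_Cf-\inf_{\R^n_+}f\Big)\ \le\ \frac{c_0}2\,\alpha^2\Lambda(M).
\]
The lower bound holds already for quadratic functions with Hessian $M$.
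\end{theorem}

\subsection{Error bounds for individual rows}
In treatment planning one also wants the error to be small in each voxel.

\begin{theorem}\label{thm:rows}
Let $Z$ be an $m\times n$ matrix. For every $x\in\R^n_+$, a total of $\lceil n^2\log_2(2m)\rceil$ runs of Algorithm 1 produces a random $z\in C$ with $\supp z\subset\supp x$, $\E z=x$ and
\[
\max_{r\le m}\ \E\big(Z(z-x)\big)_r^2\le2c_0\,\alpha^2\hv(Z)^2 .
\]
Conversely, there is $x\in\R^n_+$ for which the left side is at least $\frac14\alpha^2\hv(Z)^2$ for every random $z\in C$ with $\supp z\subset\supp x$.
\end{theorem}

\subsection{Lower bounds for other methods}
The first result shows that the continuous part of $C$ has to be used.

\begin{proposition}\label{prop:tree}
For every $n=2^h$ there are a nonnegative matrix $A$ of full column rank and a point $x\in(0,\alpha)^n$ such that
\[
\Lambda(A^\top A)\le4,\qquad \min_{z\in\alpha\mathbb Z^n}\|A(z-x)\|^2\ge\frac{\alpha^2}9\,(1+\log_2n).
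\]
\end{proposition}

The second result shows that comparing with the true minimum, in place of the relaxed one, does not allow a guarantee of smaller order.

\begin{proposition}\label{prop:hard}
Let $\alpha=1$. There is a universal $c_1>0$ such that the following task is NP-hard: given nonnegative integer $A$ and $b$, find $z\in C$ with
\[
\|Az-b\|^2\le\min_{x\in C}\|Ax-b\|^2+c_1\Lambda(A^\top A).
\]
\end{proposition}

\section{FLASH proton radiotherapy with dose and dose rate constraints}\label{sec:flash}

\subsection{Model and algorithm}
For $\lambda\ge0$, consider the penalized form of \eqref{flash},
\begin{equation}\label{pen}
f(x)=\frac12\|Ax-b\|^2+\frac\lambda2\|(u-Qx)_+\|^2,\qquad M=A^\top A+\lambda Q^\top Q .
\end{equation}
The derivative of $t\mapsto\frac12t_+^2$ is $1$-Lipschitz, so Assumption \ref{ass} holds. The penalty $\frac\lambda2\mathrm{dist}^2(x,\{Qx\ge u\})$ used in \cite{BLZGC} is also covered by Theorem \ref{thm:gap}, with $M=A^\top A+\lambda\,\mathrm{Id}$.

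\begin{theorem}\label{thm:flash}
Let $f$ and $M$ be given by \eqref{pen}.
\begin{itemize}
\item[(a)] From a minimizer of $f$ over $\R^n_+$, Algorithm 1 computes $z\in C$ with $f(z)\le\inf_Cf+\frac{c_0}2\alpha^2\Lambda(M)$. If \eqref{flash} is feasible, $f(z)$ also exceeds the optimal value of \eqref{flash} by at most $\frac{c_0}2\alpha^2\Lambda(M)$.
\item[(b)] If $A$ has full column rank, then for all $Q$ and $\lambda$ there are real vectors $b$ and $u$ with $\inf_Cf\ge\min_{\R^n_+}f+\frac18\alpha^2\Lambda(M)$.
\end{itemize}
\end{theorem}

\begin{remark}
The vectors in (b) need not be clinical data. The vector $b$ is chosen so as to switch off a set of spots, and it may have negative entries. If $A\ge0$, $\lambda=0$ and spots can be excluded directly, then Theorem \ref{thm:round}(c) gives the same lower bound with the nonnegative prescription $b=Ax$.
\end{remark}

\begin{remark}
The output is exactly deliverable, but it need not satisfy $Qz\ge u$. Suppose that $Qx\ge u+\delta$, where $\delta$ has positive entries, and put $Z=\Diag(\delta)^{-1}Q$. By Theorem \ref{thm:rows} and Chebyshev's inequality, $x$ has a rounding that violates each single constraint with probability at most $2c_0\alpha^2\hv(Z)^2$.
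\end{remark}

\subsection{Pencil beams}
Spots are arranged in layers, one for each beam angle and energy. Within a layer, a spot is described by its position in a plane. Let $a_i$ be the $i$-th column of the matrix obtained by stacking $A$ and $\sqrt\lambda\,Q$.

\begin{proposition}\label{prop:beams}
Suppose that the spots of layer $\ell$ have positions $p_i$ in a square of side $L_\ell$. Suppose also that $\|a_i\|^2\le g_\ell$ and $\|a_i-a_j\|\le\kappa_\ell\|p_i-p_j\|$ within that layer. Then
\[
\Lambda(M)\le\sum_\ell\max\{g_\ell,\ 8\kappa_\ell^2L_\ell^2\}.
\]
\end{proposition}

The tissue may be heterogeneous, and different layers may overlap in any way. The bound depends on neither the number of candidate spots nor the prescribed dose. By comparison, on a fine spot grid the squared error of independent rounding grows in proportion to the total weight of the plan.

\section{Conclusion}\label{sec:conclude}\label{sec:conclusion}
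We have shown that the worst-case cost of a minimum-weight constraint is of order $\alpha^2\Lambda(M)$ for every curvature matrix $M$. One convex solve followed by proximal rounding achieves this order. For FLASH planning with penalized constraints, this gives a bound on the distance from the global minimum for every instance.

The guarantee is additive, and its optimality concerns the worst objective for a given matrix. A particular prescription may admit a much smaller error. The constant $c_0$ is large, and we report no numerical experiments. We do not know whether $\Lambda(M)$ can itself be estimated within a constant factor in polynomial time, or whether the same error can be reached with polylogarithmically many proximal steps.

\appendix
\section{Proofs of main theorems}\label{app}

\subsection{Basic Lemmas}
We use the following standard fact. If $N\succ0$, then
\begin{equation}\label{pivot}
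\min\{v^\top Nv:\ v_i=1\}=1/(N^{-1})_{ii},
\end{equation}
and the minimum is attained at $v=N^{-1}e_i/(N^{-1})_{ii}$.

\begin{proof}[Proof of Lemma \ref{lem:dual}]
For $M\succeq0$, semidefinite duality gives
\[
\min_{Y\in\mathcal Y_J}\tr(M_JY)=\max\Big\{\sum_{i\in J}d_i:\ d\in\R^J,\ M_J\succeq\Diag d\Big\},
\]
since $Y=\mathrm{Id}$ is strictly feasible. Discarding the indices with $d_i<0$ produces an admissible pair and does not decrease the sum. So the maximum of this expression over $J$ is $\Lambda(M)$. In the definition of $\hv(Z)$, write the maximum over $r$ as a maximum over $p$. The minimax theorem allows us to exchange it with the minimum over $Y$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ri}]
We may assume that $K_{jj}=\tau$ for all $j$. Indeed, let $E=\Diag(\sqrt{\tau/K_{jj}})\preceq\mathrm{Id}$. Then $0\preceq EKE\preceq\mathrm{Id}$, and $(EKE)_V\succeq\frac\tau4\mathrm{Id}$ implies $K_V\succeq\frac\tau4\mathrm{Id}$.

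Put $B=K-\frac\tau4\mathrm{Id}$, so that $\|B\|\le1$ and $B_{jj}=\frac34\tau$. Let $\mathcal V$ consist of the empty set and all sets $V$ with $B_V\succ0$. This family is closed under taking subsets. Draw $V\in\mathcal V$ with probability
\[
\pi(V)\propto2^{-|V|}(\det B_V)^2,\qquad \det B_\emptyset=1 .
\]
The first assertion holds by construction.

Fix $j$, and let $\E'$ and $\Pb'$ refer to conditioning on $j\notin V$. For $V\in\mathcal V$ with $j\notin V$, let $c^V=-B_V^{-1}B_{V,j}$, extended by zero, and put $h^V=e_j+c^V$. Then $Bh^V$ vanishes on $V$. Its $j$-th entry is the Schur complement
\[
s^V=B_{jj}+\sum_{i\in V}B_{ji}c_i^V .
\]
The set $V\cup\{j\}$ belongs to $\mathcal V$ exactly when $s^V>0$, and then $\pi(V\cup\{j\})=\frac12\pi(V)(s^V)^2$. Therefore
\begin{equation}\label{odds}
\frac{\Pb(j\in V)}{\Pb(j\notin V)}=\frac12\,\E'\big(s^V\big)_+^2 .
\end{equation}

We first bound $c^V$. Let $i\in V$ and $V'=V\setminus\{i\}$. The vector $h^V-h^{V'}$ is supported on $V$, and on $V$ its image under $B$ equals $-(Bh^{V'})_i\,e_i$. Hence
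\[
c_i^V=-(Bh^{V'})_i\,(B_V^{-1})_{ii}=-(Bh^{V'})_i\,\frac{\det B_{V'}}{\det B_V}.
\]
The determinants cancel against the weights:
\[
\pi(V)\,(c_i^V)^2=\tfrac12\,\pi(V')\,(Bh^{V'})_i^2 .
\]
Sum this over all pairs $(V,i)$. Since $(V,i)\mapsto(V',i)$ is injective, we get
\[
\E'\|c^V\|^2\le\tfrac12\,\E'\|Bh^V\|^2\le\tfrac12\big(1+\E'\|c^V\|^2\big),
\]
and so $\E'\|c^V\|^2\le1$.

Next, $0<\det B_V/\det B_{V'}\le B_{ii}$. This gives $\Pb'(i\in V)\le\frac12B_{ii}^2=\frac9{32}\tau^2$ for every $i\ne j$. Also $\sum_{i\ne j}B_{ji}^2\le(K^2)_{jj}\le K_{jj}=\tau$. By the Cauchy--Schwarz inequality and $\tau\le\frac29$,
\[
\E'\Big|\sum_{i\in V}B_{ji}c_i^V\Big|\le\Big(\E'\sum_{i\in V}B_{ji}^2\Big)^{1/2}\big(\E'\|c^V\|^2\big)^{1/2}\le\Big(\frac{9\tau^3}{32}\Big)^{1/2}\le\frac\tau4 .
\]
Thus $\E's^V\ge\tau/2$. By Jensen's inequality, the ratio in \eqref{odds} is at least $\tau^2/8$, which proves the second assertion.
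\end{proof}

The next two lemmas describe Algorithm 1. We write $T_*$ for the final value of the set $T$.

\begin{lemma}\label{lem:energy}
Algorithm 1 makes at most $2n$ moves and at most $\lceil\log_2(4n)\rceil$ doublings. Its output has the form stated in Theorem \ref{thm:round}(a), and
\[
\E z=x,\qquad \E\|z-x\|_M^2\le\alpha^2\,\E\sum_{j\in T_*}w_j .
\]
Given $c\in\R^n$, the moves can be chosen deterministically so that
\[
\|z-x\|_M^2+2\langle c,z-x\rangle\le\alpha^2\sum_{j\in T_*}w_j .
\]
\end{lemma}

\begin{proof}
At Step 1, we always have $0<y_i<2\alpha$ on $S$ and $\alpha<y_j<3\alpha$ on $T$. So $s_-$ and $s_+$ are positive, and they are finite because $v_i=1$. Every move makes some index leave $S$ or leave $T$. An index does so at most twice, so there are at most $2n$ moves. If $\rho\ge g$, then \eqref{pivot} gives $1/R_{ii}\le M_{ii}+\rho\le2\rho$, and no further doubling occurs. The form of the output is now clear. Each move has conditional mean zero, so $\E z=x$.

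Let $P$ be the set of all indices transferred to $T$ so far, including those removed later. Define
\[
\Phi=\|y-x\|_M^2+\sum_{j\in P}w_j\big((y_j-2\alpha)^2-\alpha^2\big)-\rho\sum_{i\in S}y_i^2 .
\]
Initially $\Phi\le0$, and doubling $\rho$ does not increase $\Phi$. Step 4 leaves $\Phi$ unchanged, because a transfer replaces the term $-\rho(2\alpha)^2$ by $-w_j\alpha^2=-4\rho\alpha^2$.

Along the line $y+sv$ in Step 3, $\Phi$ is a quadratic function of $s$. By \eqref{pivot}, the coefficient of $s^2$ is
\[
v^\top Mv+\sum_{j\in T}w_jv_j^2-\rho\sum_{l\in S}v_l^2=\frac1{R_{ii}}-2\rho\sum_{l\in S}v_l^2\le2\rho-2\rho=0 .
\]
So $\Phi$ is concave on this line, and the random move does not increase its expectation. For the same reason, one of the two endpoints does not increase $\Phi+2\langle c,y-x\rangle$. The deterministic form chooses such an endpoint.

At termination $S$ is empty. Each $j\in P\setminus T_*$ has $|z_j-2\alpha|=\alpha$ and contributes zero to $\Phi$. The final value of $\Phi$ is therefore at least $\|z-x\|_M^2-\alpha^2\sum_{j\in T_*}w_j$. Both bounds follow.
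\end{proof}

\begin{lemma}\label{lem:cert}
For every sequence of choices in Algorithm 1,
\[
\sum_{j\in T_*}w_j\le23365\,\Lambda_{|T_*|}(M_I).
\]
\end{lemma}

\begin{proof}
We may assume that $T_*$ is nonempty. Let $U=\{j\in T_*:w_j>4\rho_0\}$. The remaining indices contribute
\begin{equation}\label{first}
\sum_{j\in T_*\setminus U}w_j\le4n\rho_0=g=\Lambda_1(M_I).
\end{equation}
If $U$ is empty, we are done. Otherwise let $W=\Diag(w_j)_{j\in U}$.

Fix $i\in U$. It was transferred to $T$ when the level was $w_i/4>\rho_0$. Consider the earlier moment at which the level $\rho=w_i/8$ was doubled. At that moment $i\in S$ and $\omega_i=w_i/8$. Every other $j\in U$ was then in $S\cup T$, because a removed index never returns. If $j$ was in $T$, then $\omega_j=w_j$. If $j$ was in $S$, it was transferred later, so $\omega_j=\rho\le w_j$.

Since the level was doubled, $1/R_{ii}>2\rho=w_i/4$. By \eqref{pivot}, every $v\in\R^U$ with $v_i=1$ satisfies
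\[
v^\top M_Uv+\frac{w_i}8+\sum_{j\in U\setminus\{i\}}w_jv_j^2\ge\frac{w_i}4 ,
\]
that is, $v^\top(M_U+W)v\ge\frac98w_i$. A second use of \eqref{pivot} gives
\begin{equation}\label{lev}
w_i\,\big((M_U+W)^{-1}\big)_{ii}\le\frac89\qquad\text{for every }i\in U .
\end{equation}

Put $N=W^{-1/2}M_UW^{-1/2}$ and $K=\mathrm{Id}-(\mathrm{Id}+N)^{-1}$. Then $0\preceq K\preceq\mathrm{Id}$ and $K\preceq N$. Inequality \eqref{lev} says that $K_{ii}\ge\frac19$. Lemma \ref{lem:ri} with $\tau=\frac19$ yields a random set $V\subset U$ that contains each index with probability at least $\frac1{649}$ and satisfies
\[
N_V\succeq K_V\succeq\tfrac1{36}\mathrm{Id}.
\]
Equivalently, $M_V\succeq\frac1{36}W_V$, so the pair $(V,(w_j/36)_{j\in V})$ is admissible. Averaging over $V$ gives
\[
\Lambda_{|T_*|}(M_I)\ge\frac1{36\cdot649}\sum_{j\in U}w_j=\frac1{23364}\sum_{j\in U}w_j .
\]
Adding \eqref{first} completes the proof.
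\end{proof}

\subsection{Error bounds for proximal rounding}
\begin{proof}[Proof of Theorem \ref{thm:round}]
The matrix $R$ is recomputed in $O(n^3)$ operations after each doubling. Deleting an index or changing one entry of $\omega$ is a rank-one update, which costs $O(n^2)$. There are at most $2n$ such updates. By Lemma \ref{lem:energy}, the total cost is $O(n^3\log(2n))$.

For (a), note that $z_j>\alpha$ on $T_*$. Hence
\[
\alpha\,\E|T_*|\le\E\sum_{i\in I}z_i=\sum_{i\in I}x_i\le k\alpha .
\]
By \eqref{subadd}, $\E\Lambda_{|T_*|}(M_I)\le(1+\E|T_*|/k)\Lambda_k(M_I)\le2\Lambda_k(M_I)$. Lemmas \ref{lem:energy} and \ref{lem:cert} now give (a), since $2\cdot23365<c_0$. The same lemmas give (b).

For (c), let $(J,d)$ attain $\Lambda_k(M)$ and put $x=\frac\alpha2\one_J$. If $z\in C$ is supported on $J$, then $|z_i-x_i|\ge\alpha/2$ for all $i\in J$. Thus
\begin{equation}\label{low}
\|z-x\|_M^2\ge\sum_{i\in J}d_i(z_i-x_i)^2\ge\tfrac14\alpha^2\Lambda_k(M).\qedhere
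\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Assumption \ref{ass} and Theorem \ref{thm:round}(b) give $f(z)\le f(x)+\frac{c_0}2\alpha^2\Lambda(M)$. This proves the first assertion and, as $\varepsilon\to0$, the upper bound on the gap.

For the lower bound, let $(J,d)$ attain $\Lambda(M)$, and put $x^0=\frac\alpha2\one_J$ and $t=\alpha\Lambda(M)/8$. Define
\begin{equation}\label{worst}
f_0(y)=\tfrac12\|y-x^0\|_M^2+t\sum_{i\notin J}y_i .
\end{equation}
Its minimum over $\R^n_+$ is $f_0(x^0)=0$. If $z\in C$ is supported on $J$, then $f_0(z)\ge\alpha^2\Lambda(M)/8$ by \eqref{low}. For any other $z\in C$ we have $f_0(z)\ge t\alpha=\alpha^2\Lambda(M)/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rows}]
We use multiplicative weights. Assume $Z\ne0$ and let $\mu=\max_{r,i}|Z_{ri}|$. Sets $J$ with one element show that $\mu\le\hv(Z)$. Put $L=9\alpha^2n^2\mu^2$ and $q=\lceil n^2\log_2(2m)\rceil$.

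Give each row the initial weight $1$. In round $t=1,\dots,q$, let $p^t$ be the normalized vector of weights. Run Algorithm 1 on $x$ with $M=Z^\top\Diag(p^t)Z$, and call the output $z^t$. Multiply the weight of row $r$ by $1+\xi_r^t$, where
\[
\xi_r^t=\big(Z(z^t-x)\big)_r^2/L .
\]
Since $|z_i^t-x_i|\le3\alpha$, we have $\xi_r^t\in[0,1]$. The final weight of row $r$ is therefore at least $2^{\sum_t\xi_r^t}$, while the total weight is at most $m\exp\big(\sum_t\langle p^t,\xi^t\rangle\big)$. Hence
\[
\sum_t\xi_r^t\le\log_2m+\frac32\sum_t\langle p^t,\xi^t\rangle\qquad\text{for every }r .
\]
By Theorem \ref{thm:round}(a) and Lemma \ref{lem:dual}, $L\,\E\langle p^t,\xi^t\rangle\le c_0\alpha^2\hv(Z)^2$. Return $z=z^t$ for an independent, uniformly random $t$. Then $\E z=x$ and
\[
\E\big(Z(z-x)\big)_r^2\le\frac{L\log_2m}q+\frac32c_0\alpha^2\hv(Z)^2\le\Big(9+\frac32c_0\Big)\alpha^2\hv(Z)^2\le2c_0\alpha^2\hv(Z)^2 .
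\]

For the converse, let $p$ attain the maximum in Lemma \ref{lem:dual}. Theorem \ref{thm:round}(c), with $k=n$ and $M=Z^\top\Diag(p)Z$, gives a point $x$ such that
\[
\sum_rp_r\big(Z(z-x)\big)_r^2\ge\tfrac14\alpha^2\hv(Z)^2
\]
for all $z\in C$ with $\supp z\subset\supp x$. Taking expectations finishes the proof.
\end{proof}

\subsection{Lower bounds for other methods}
\begin{proof}[Proof of Proposition \ref{prop:tree}]
Take a complete binary tree of height $h$. Index the columns of $A$ by the leaves and the rows by all nodes. The row of a node at depth $l$ has the entry $2^{-l/2}$ at the leaves below that node and zero elsewhere. The rows of the leaves show that $A$ has full column rank.

Let $(J,d)$ be admissible for $A^\top A$. If $J=\{i\}$, then $d_i\le\|a_i\|^2<2$, where $a_i$ is the $i$-th column. Suppose that $|J|\ge2$. For $i\in J$, let $l_i\ge1$ be the least depth at which the ancestor of $i$ has no other element of $J$ below it. Some other $j\in J$ has the same ancestor as $i$ at depth $l_i-1$. By \eqref{pair},
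\[
d_i\le\|a_i-a_j\|^2=2\sum_{l=l_i}^h2^{-l}\le4\cdot2^{-l_i}.
\]
The subtrees rooted at the ancestors at depths $l_i$ are disjoint, so $\sum_{i\in J}2^{-l_i}\le1$. Thus $\Lambda(A^\top A)\le4$.

Now take $x=\frac\alpha3\one$. The total weight below a node at depth $l$ is $2^{h-l}\alpha/3$, which is at distance $\alpha/3$ from $\alpha\mathbb Z$. For $z\in\alpha\mathbb Z^n$, each of the $h+1$ depths therefore contributes at least $2^l\cdot2^{-l}\alpha^2/9$ to $\|A(z-x)\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Maximum cut is APX-complete on graphs of degree at most three \cite{AK}. A maximum cut contains at least half of the $m$ edges. Hence there is $\varepsilon_0\in(0,1)$ such that it is NP-hard, on these graphs, to find a cut within $\varepsilon_0m/2$ edges of the maximum. We may assume that there are no isolated vertices, so that there are at most $2m$ vertices.

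Fix an integer $t$ with $\varepsilon:=6/t^2\le\varepsilon_0/4$. Let $E$ be the $0$--$1$ edge--vertex incidence matrix, for which $\|E\|^2\le6$. With two variables $z_v,z_v'$ for each vertex, consider
\[
F(z,z')=\|Ez-\one\|^2+t^2\|z+z'-\one\|^2 .
\]
This is a least-squares objective with nonnegative integer data, and
\[
\Lambda(A^\top A)\le\tr(A^\top A)\le(2+4t^2)m .
\]
For a binary vector $s$, the value $F(s,\one-s)$ is the number $\nu(s)$ of uncut edges. So $\min_CF\le\nu_*:=\min_s\nu(s)$.

Given $(z,z')\in C$, put $s_v=1$ if $z_v>0$ and $s_v=0$ otherwise. Then $|z_v-s_v|\le|z_v+z_v'-1|$, and
\[
\nu(s)=\|Es-\one\|^2\le(1+\varepsilon)\|Ez-\one\|^2+6(1+\varepsilon^{-1})\|z-s\|^2\le(1+\varepsilon)F(z,z').
\]
Take $c_1=\varepsilon_0/(8(2+4t^2))$. A solution of the stated task then gives
\[
\nu(s)\le(1+\varepsilon)(\nu_*+\varepsilon_0m/8)\le\nu_*+\varepsilon_0m/2 ,
\]
so the task is NP-hard.
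\end{proof}

\subsection{FLASH proton radiotherapy}
\begin{proof}[Proof of Theorem \ref{thm:flash}]
Part (a) follows from Theorem \ref{thm:gap}, because the penalty vanishes on the feasible set of \eqref{flash}.

For (b), take $J$, $x^0$, $t$ and $f_0$ as in \eqref{worst}. Since $A$ is injective, there is $r>0$ such that $\frac12\|Av\|^2\ge\frac18\alpha^2\Lambda(M)$ whenever $\|v\|\ge r$. Choose $u$ so that $Qy\le u$ on the ball $\|y-x^0\|\le r$. Since $A^\top$ is onto, we can then choose $b$ so that
\[
\nabla f(x^0)=A^\top(Ax^0-b)-\lambda Q^\top(u-Qx^0)=t\,\one_{[n]\setminus J}.
\]
By convexity, $x^0$ minimizes $f$ over $\R^n_+$.

On the ball, $f$ is quadratic with Hessian $M$, so $f-f(x^0)=f_0$ there. We showed above that $f_0\ge\frac18\alpha^2\Lambda(M)$ on $C$. For $z\in C$ outside the ball, convexity of the penalty gives
\[
f(z)-f(x^0)\ge t\sum_{i\notin J}z_i+\tfrac12\|A(z-x^0)\|^2\ge\tfrac18\alpha^2\Lambda(M).\qedhere
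\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:beams}]
By \eqref{subadd}, it suffices to treat one layer, and we omit the index $\ell$. Let $(J,d)$ be admissible. If $|J|=1$, then $\sum_id_i\le g$. Otherwise let $r_i$ be the distance from $p_i$ to the nearest $p_j$ with $j\in J\setminus\{i\}$. By \eqref{pair}, $d_i\le\kappa^2r_i^2$.

The open discs with centres $p_i$ and radii $r_i/2$ are disjoint. Since $r_i\le\sqrt2L$, they lie in a square of side $(1+\sqrt2)L$. Comparing areas gives
\[
\sum_{i\in J}r_i^2\le\frac4\pi(1+\sqrt2)^2L^2\le8L^2 ,
\]
and hence $\sum_id_i\le8\kappa^2L^2$.
\end{proof}

\end{document}
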